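# Single-Anchor Identifiability of Domain Transfer: A Short Proof via Ranks

Claude

*Autonomous unpublished manuscript*

## Abstract

Domain transfer (DT) seeks the map that turns a source distribution into a target distribution. Distribution matching determines this map only up to a measure-preserving automorphism (MPA). Shrestha, Timilsina, Nguyen and Fu (2026) showed that Jacobian sparsity and one paired sample remove the ambiguity. Their proof imports a nonlinear unmixing theorem, then uses four lemmas to enumerate the surviving MPAs and rule them out.

We give a self-contained proof of about one page that needs no enumeration. It assigns to each point a vector of ranks, on which every surviving MPA acts as a signed permutation. The ranks of a random anchor are nonzero and distinct in absolute value, so only the identity fixes them. The argument works on every connected open domain.

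As in the original proof, sparsity means the size of the Jacobian support. An example shows that the theorem is false if sparsity is instead read literally as the expected pointwise count printed in the original criterion.

## 1. Introduction

Domain transfer (DT) learns a map between two data domains from unpaired samples. Methods such as CycleGAN (Zhu et al., 2017) search for an invertible map that carries the source distribution to the target distribution.

### 1.1 Non-Identifiability and a Single Alignment

Many maps do this. Composing the true map with a *measure-preserving automorphism* (MPA) of the source changes which samples correspond, but not the output distribution (Moriakov et al., 2020). Shrestha and Fu (2024) removed this ambiguity using a label for every sample. Shrestha et al. (2026, Theorem 3.4) showed that one paired sample is enough when the true Jacobian is structurally sparse. To our knowledge, theirs is the only existing proof of this theorem.

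### 1.2 Contributions

*(i) A Short, Self-Contained Proof.* We derive the theorem from one identity: an MPA that survives the sparsity constraint permutes the ranks of a point and possibly changes their signs. This replaces all four lemmas of the original proof. The unmixing step is proved rather than cited. The tools are the determinant expansion, the chain rule, Fubini's theorem and connectedness.

*(ii) The Exact Role of the Sparsity Objective.* The original criterion displays the expected number of nonzero Jacobian entries. The original proof treats it as the number of entries that are not identically zero, and we prove the theorem in that sense. The two counts agree for real-analytic maps. For general smooth maps, we show that the first count does not give identifiability.

**Notation.** We write $[D]=\{1,\dots,D\}$, $e_j$ for the $j$th unit vector, $J_g$ for the Jacobian of $g$, and $g_\#p$ for a push-forward. The support $\operatorname{supp}(J_g(\mathcal X))$ is the set of pairs $(i,j)$ for which $\partial_jg_i$ is nonzero somewhere on $\mathcal X$. For $\mathcal I\subseteq[D]^2$, its rows and columns are $\mathcal I_{i,:}=\{j:(i,j)\in\mathcal I\}$ and $\mathcal I_{:,j}=\{i:(i,j)\in\mathcal I\}$. The subspace of vectors vanishing outside $\mathcal S\subseteq[D]$ is $\mathbb R^D_{\mathcal S}$. All balls are open.

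## 2. Background

### 2.1 Domain Transfer and Identifiability

Let $\mathcal X,\mathcal Y\subseteq\mathbb R^D$ be connected open sets. (The original model also asks for simple connectivity, which we do not need.) The data follow

$$
x\sim p_x,\qquad y=g^\star(x), \tag{1}
$$

where $g^\star:\mathcal X\to\mathcal Y$ is invertible. As in Zheng et al. (2022), *invertible* means a smooth bijection with a smooth inverse.

Let $\mu$ be the probability measure with density $p_x$. By calling $\mathcal X$ the domain of the data we mean that $\mu(\mathcal X)=1$ and every nonempty open subset of $\mathcal X$ has positive mass. The original proof relies on a support condition of this kind when it inverts marginal distribution functions; see also Remark 3.5. We assume no continuity of $p_x$.

If an invertible $\widehat g$ satisfies $\widehat g_\#p_x=p_y$, then

$$
m=(g^\star)^{-1}\circ\widehat g \tag{2}
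$$

is a diffeomorphism of $\mathcal X$ that preserves $\mu$, that is, an MPA. Identifiability means $m=\mathrm{Id}$. Xi and Bloem-Reddy (2023) develop this reduction for general generative models.

### 2.2 Prior Art: Enumerating the MPAs

Shrestha et al. (2026) first invoke Theorem 1 of Zheng et al. (2022) to write the ambiguity as a permutation followed by scalar maps. They then establish four lemmas:

1. A scalar distribution has at most one nontrivial differentiable MPA.
2. That MPA has at most one fixed point.
3. There are at most two nontrivial smooth transports between two scalar distributions, so the list of candidates is finite.
4. A candidate with a nontrivial permutation has a null set of fixed points.

The anchor then eliminates the permutation and the scalar maps in separate arguments. The scalar classification also appears in Wendong et al. (2023, Lemma B.2).

We keep the order of Shrestha et al.: sparsity, then distribution matching, then the anchor. Our Step 1 is the support-counting argument of Lachapelle et al. (2022) and Zheng et al. (2022), also used by Zheng et al. (2026). We write it by columns, using the observation of Ng et al. (2023) that structural sparsity forbids nested column supports. Our contribution is in Steps 2 and 3.

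### 2.3 Ranks and DT

The centered rank of a number $t$ under a continuous distribution function $\Phi$ is $2\Phi(t)-1$, the mass below $t$ minus the mass above it. An increasing transport preserves this rank and a decreasing transport negates it. This is the classical probability integral transform, which also underlies the lemmas above. We apply it to the anchor directly, without classifying any maps.

General domains need one adjustment. Sparsity shows that $J_m$ is everywhere a scaled permutation matrix. The original proof concludes that the map is component-wise, but this implication can fail on nonconvex domains (Lachapelle et al., 2023, Appendix A.4). For example, stretching one arm of a U-shaped region along its length keeps the Jacobian diagonal.

We therefore let "below" and "above" mean reachable along a monotone path. The device is borrowed from Geroch (1970), who built time functions on spacetimes from the volumes of a point's past and future.

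## 3. Rank-Assisted DT Identifiability

The three assumptions below are those of Shrestha et al. (2026), with the same numbering. Put $\mathcal F=\operatorname{supp}(J_{g^\star}(\mathcal X))$.

**Assumption 3.1 (Structural sparsity).** Each $k\in[D]$ has a set $\mathcal C_k\subseteq[D]$ with $\bigcap_{i\in\mathcal C_k}\mathcal F_{i,:}=\{k\}$.

**Assumption 3.2 (One paired anchor).** We are given pairs $(x^{(\ell)},y^{(\ell)})$, $\ell\in\mathcal E$, with $y^{(\ell)}=g^\star(x^{(\ell)})$. At least one $x^{(\ell)}$, denoted by $a$, is drawn from $p_x$.

### 3.1 DT Criterion and Main Theorem

The learning criterion is

$$
\begin{aligned}
\min_{g:\mathcal X\to\mathcal Y}\quad & |\operatorname{supp}(J_g(\mathcal X))|\\
\text{s.t.}\quad & g_\#p_x=p_y,\\
& g(x^{(\ell)})=y^{(\ell)},\quad \ell\in\mathcal E,\\
& g\text{ is invertible.}
\end{aligned}\tag{3}
$$

For a feasible $\widehat g$, let $m$ be as in (2), and put $\widehat{\mathcal F}=\operatorname{supp}(J_{\widehat g}(\mathcal X))$ and $\mathcal V=\operatorname{supp}(J_m(\mathcal X))$. Since $g^\star$ is feasible, every solution of (3) satisfies

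$$
|\widehat{\mathcal F}|\le|\mathcal F|. \tag{4}
$$

Shrestha et al. print the objective as $\mathbb E_x\|J_g(x)\|_0$. Their proof uses optimality only to assert (4), which is hypothesis (iii) of the theorem of Zheng et al. (2022). Section 4 compares the two objectives.

**Assumption 3.3 (Regularity).** For each $d\in[D]$ there are points $z^{(1)},\dots,z^{(|\mathcal F_{d,:}|)}\in\mathcal X$ and a matrix $V\in\mathbb R^{D\times D}$ with support $\mathcal V$ such that the rows $J_{g^\star}(z^{(n)})_{d,:}$ span $\mathbb R^D_{\mathcal F_{d,:}}$, and $J_{g^\star}(z^{(n)})_{d,:}V\in\mathbb R^D_{\widehat{\mathcal F}_{d,:}}$ for every $n$.

**Theorem 3.4 (Identifiability from one anchor).** *Under model (1) and Assumptions 3.1 and 3.2, the following holds with probability one. Every solution $\widehat g$ of (3) that satisfies Assumption 3.3 obeys*

$$
\widehat g(x)=g^\star(x)\qquad\text{for all }x\in\mathcal X.
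$$

*The same is true if $\widehat g$, instead of being a solution, is merely feasible and satisfies (4).*

The exceptional set of anchors depends only on $p_x$, so $\widehat g$ may depend on the anchor in any way.

*Proof.* We show that $m=\mathrm{Id}$ in three steps.

*Step 1: Sparsity makes $J_m$ a scaled permutation matrix.*

Let $(j,k)\in\mathcal V$ and $d\in\mathcal F_{:,j}$. By Assumption 3.3, $e_j^\top$ is a linear combination of the rows $J_{g^\star}(z^{(n)})_{d,:}$, so $e_j^\top V\in\mathbb R^D_{\widehat{\mathcal F}_{d,:}}$. As $V_{jk}\ne0$, this gives $d\in\widehat{\mathcal F}_{:,k}$. Thus

$$
(j,k)\in\mathcal V\quad\Longrightarrow\quad\mathcal F_{:,j}\subseteq\widehat{\mathcal F}_{:,k}. \tag{5}
$$

A nonzero term in the expansion of $\det J_m(a)$ gives a permutation $\pi$ with $(j,\pi(j))\in\mathcal V$ for all $j$. Hence $\mathcal F_{:,j}\subseteq\widehat{\mathcal F}_{:,\pi(j)}$ for all $j$, and (4) forces all these inclusions to be equalities. If $(j,\pi(k))\in\mathcal V$, then (5) gives

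$$
\mathcal C_j\subseteq\mathcal F_{:,j}\subseteq\widehat{\mathcal F}_{:,\pi(k)}=\mathcal F_{:,k},
$$

so $k\in\bigcap_{i\in\mathcal C_j}\mathcal F_{i,:}=\{j\}$.

Therefore the only nonzero entry in row $i$ of $J_m$ is $\partial_{\pi(i)}m_i$. It never vanishes, because $J_m$ is invertible. Since $\mathcal X$ is connected, it has a constant sign $s_i\in\{\pm1\}$.

*Step 2: Distribution matching makes $m$ a signed permutation of ranks.*

Write $x\preceq_i z$ if some piecewise $C^1$ path $\gamma$ in $\mathcal X$ runs from $x$ to $z$ with $\gamma_i'\ge0$. This relation is transitive and implies $x_i\le z_i$. For two points of a ball $B\subseteq\mathcal X$ it is equivalent to $x_i\le z_i$, as the segment between them shows. Define the $i$th *rank* by

$$
r_i(x)=\mu\{z:z\preceq_i x\}-\mu\{z:x\preceq_i z\}. \tag{6}
$$

The two sets are Borel: by transitivity, each meets every such ball in a set $\{z\in B:z_i\in I\}$ with $I$ an interval.

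Take $x,x'\in B$ with $x_i\le x_i'$. On passing from $x$ to $x'$, the first set in (6) can only grow and the second can only shrink. The first gains the open set $\{z\in B:x_i<z_i<x'_i\}$, which has positive mass if $x_i<x'_i$. Hence

$$
\text{on each ball in }\mathcal X,\ r_i\text{ is a strictly increasing function of }x_i\text{ alone.} \tag{7}
$$

By Step 1 and the chain rule, $(m\circ\gamma)_i'$ has the sign of $s_i\gamma'_{\pi(i)}$. Also, $\gamma\mapsto m\circ\gamma$ is a bijection on paths. So $m$ carries the two sets defining $r_{\pi(i)}(x)$ onto the two sets defining $r_i(m(x))$, exchanging them when $s_i=-1$. Since $m$ preserves $\mu$,

$$
r_i(m(x))=s_i\,r_{\pi(i)}(x)\qquad\text{for all }x\in\mathcal X,\ i\in[D]. \tag{8}
$$

*Step 3: A random anchor has no ties, which forces $m=\mathrm{Id}$.*

Within a ball, fix every coordinate except $x_i$. By (7), each of the equations $r_i=0$, $r_i=r_j$ and $r_i=-r_j$, for $j\ne i$, has at most one solution $x_i$. Countably many balls cover $\mathcal X$, so by Fubini's theorem each equation holds only on a Lebesgue-null set. Thus, with probability one, the numbers $|r_1(a)|,\dots,|r_D(a)|$ are nonzero and distinct.

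The anchor constraint says $m(a)=a$, so (8) gives $r_i(a)=s_ir_{\pi(i)}(a)$. This forces $\pi(i)=i$ and $s_i=1$ for all $i$. With $r=(r_1,\dots,r_D)$, identity (8) becomes $r\circ m=r$.

By (7), $r$ is injective on each ball $B\subseteq\mathcal X$. So $m$ is the identity on the open set $B\cap m^{-1}(B)$, and every fixed point of $m$ lies in such a set. The set of fixed points is therefore open. It is also closed and contains $a$, so it is all of $\mathcal X$. $\square$

**Remark 3.5.** Suppose $m$ is component-wise up to permutation on all of $\mathcal X$. The original proof takes this for granted, and Step 1 guarantees it when $\mathcal X$ is convex. Then paths are unnecessary. With $\Phi_i$ the $i$th marginal distribution function, put $r_i(x)=2\Phi_i(x_i)-1$, and (8) follows at once from monotonicity.

In this case the support condition of Section 2.1 can also be dropped, and the conclusion holds $\mu$-a.e. Indeed, the maximal nondegenerate intervals on which $\Phi_i$ is constant are countably many and carry no mass. When $x_i$ avoids them, $r_i(x)$ determines $x_i$. On the full-measure set where every coordinate avoids them, the Fubini argument is unchanged, and $r\circ m=r$ gives $m(x)=x$ directly.

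## 4. Pointwise Sparsity Objective

Let (3′) denote problem (3) with the objective

$$
\mathbb E_x\|J_g(x)\|_0=\sum_{i,j}\mu\{\partial_jg_i\ne0\}.
$$

**Corollary 4.1.** *The conclusion of Theorem 3.4 holds, under the same assumptions, for every solution $\widehat g$ of (3′) whose Jacobian entries are each identically zero or nonzero a.e. This includes every real-analytic solution.*

*Proof.* For such a solution, $|\widehat{\mathcal F}|=\mathbb E_x\|J_{\widehat g}(x)\|_0\le\mathbb E_x\|J_{g^\star}(x)\|_0\le|\mathcal F|$, which is (4). A nonzero real-analytic function on a connected open set vanishes only on a null set. $\square$

The corollary does not extend to all smooth maps, because a smooth map can use different sparsity patterns in different regions.

**Proposition 4.2.** *There is an instance of (1) on a cube in $\mathbb R^3$, with a smooth positive density, and an invertible map $\widehat g$ such that:*

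1. *Assumptions 3.1 and 3.3 hold.*
2. *With one anchor drawn from $p_x$, both $g^\star$ and $\widehat g$ solve (3′) with probability at least $5/6$.*
3. *The maps $\widehat g$ and $g^\star$ differ on a set of positive probability.*

Appendix A gives the construction. It explains why the objective must be read as in (3), and it plays no part in the proof of Theorem 3.4.

## 5. Conclusion

Single-anchor identifiability follows from identity (8). Sparsity and distribution matching leave only a signed permutation of ranks, and one point without ties rules out every nontrivial signed permutation. No classification of MPAs is needed, and the same argument covers nonconvex domains.

**Limitations.** First, as in the original theorem, Assumption 3.3 involves the learned map as well as the true one. Second, we treat only exact anchors and exact distribution matching. Third, by Proposition 4.2, a guarantee for the pointwise objective needs some further condition, such as the one in Corollary 4.1.

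## Appendix A. Proof of Proposition 4.2

**1. Construction.** Let $\mathcal X=\mathcal Y=(0,6)^3$. For $k=0,\dots,5$, let $(i_k,j_k)$ run through $(1,2),(2,3),(3,1),(1,2),(2,3),(3,1)$, and define the tubes

$$
T_k=\{x\in\mathcal X:\ x_{i_k},x_{j_k}\in(k,k+1)\}.
$$

They are disjoint, because any two of the pairs share an index. Their union $T$ occupies $1/6$ of the volume of the cube.

Let $\phi(t)=e^{-1/(t(1-t))}$ on $(0,1)$ and $\phi=0$ elsewhere, and put $\psi_k(x)=\varepsilon\,\phi(x_{i_k}-k)\,\phi(x_{j_k}-k)$. Choose $\varepsilon>0$ so small that $\rho=1+\sum_k\partial_{i_k}\partial_{j_k}\psi_k$ is positive. Define

$$
g^\star(x)=x+\sum_{k=0}^5\partial_{j_k}\psi_k(x)\,e_{i_k},
$$

$$
\widehat g(x)=x+\sum_{k=0}^2\partial_{j_k}\psi_k(x)\,e_{i_k}+\sum_{k=3}^5\partial_{i_k}\psi_k(x)\,e_{j_k}.
$$

Both maps are smooth and equal the identity off $T$. On $T_k$, each changes a single coordinate, by an increasing bijection of $(k,k+1)$ with derivative $\rho$. Hence both are diffeomorphisms of the cube that preserve $T$ and have Jacobian determinant $\rho$.

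Set $p_x=\rho/216$. Both maps push $p_x$ to the uniform density $p_y$, and $\mu(T)=1/6$. So with probability $5/6$ the anchor misses $T$ and both maps are feasible. They differ on a nonempty open subset of $T_3$.

**2. Assumptions.** The rows of $\mathcal F$ are $\{1,2\}$, $\{2,3\}$ and $\{3,1\}$. Their pairwise intersections are the three singletons, which gives Assumption 3.1.

Row $d$ of $J_{g^\star}$ equals $e_d^\top$ off $T$ and has a nonzero off-diagonal entry somewhere in $T$. These two values of the row span $\mathbb R^3_{\mathcal F_{d,:}}$. The other requirement of Assumption 3.3 is automatic, because $\widehat{\mathcal F}=[3]^2$.

**3. Optimality.** Both Jacobians have three nonzero entries off $T$ and at most four on $T$. Every invertible $3\times3$ matrix has at least three. It therefore suffices to show that every feasible $g$ has $\|J_g(x)\|_0\ge4$ a.e. on $T$. By change of variables and continuity, such a $g$ satisfies $|\det J_g|=\rho$ everywhere.

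Suppose the bound fails. After permuting the outputs of $g$, the matrix $J_g$ is diagonal on a set $A\subseteq T_k$ of positive measure, for some $k$. Write $(i,j)=(i_k,j_k)$.

For a smooth function $f$, the set $\{f=0,\ \nabla f\ne0\}$ is a hypersurface and hence null. Applying this twice shows that, at almost every point of $A$, the off-diagonal entries of $J_g$ vanish together with their first and second derivatives. At such a point, $\det J_g$ agrees with $\prod_d\partial_dg_d$ to second order, so

$$
\partial_i\partial_j\log\rho=\sum_{d=1}^3\partial_i\partial_j\log|\partial_dg_d|.
$$

Each $d$ differs from one of $i,j$, say from $j$. Then $\partial_j\log|\partial_dg_d|=\partial_d(\partial_jg_d)/\partial_dg_d$, and the numerator vanishes at the point together with its gradient. So every term of the sum is zero, and $\partial_i\partial_j\log\rho=0$ a.e. on $A$.

On the other hand, $\rho=1+\varepsilon\,\phi'(x_i-k)\,\phi'(x_j-k)$ on $T_k$, which gives

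$$
\partial_i\partial_j\log\rho=\frac{\varepsilon\,\phi''(x_i-k)\,\phi''(x_j-k)}{\rho^2}.
$$

This is nonzero a.e. on $T_k$, since $\phi''/\phi$ is a nonzero rational function on $(0,1)$. The contradiction proves the bound. Hence both maps solve (3′) whenever the anchor misses $T$. $\square$
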